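# A Sharp Computational Threshold for Penalized Empirical Likelihood with Growing Dimensional Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Summary

Penalized empirical likelihood selects variables and combines estimating equations efficiently, but it is defined by a nonconvex problem whose solution needs a good initial value. We determine how good that value must be. We consider smooth, strongly identified equations with exponential tails, at most $n^\beta$ in number for some $\beta<1/5$, and a true value well inside a bounded parameter set. Let $\kappa$ bound the curvature of the surface traced by the expected estimating function, and let $\rho$ bound the distance along this surface from the initial value to the truth. If $\kappa\rho<\pi$ and a minimum signal condition holds, then $O(\log n)$ Newton-type steps find the global minimizer, which has the oracle property. For every $\varepsilon>0$ there are models with $\kappa\rho\le\pi+\varepsilon$ and one overidentifying equation in which the minimizer keeps the oracle property, yet no polynomial time estimator is uniformly consistent unless NP $\subseteq$ BPP. For statistical query algorithms, the same threshold holds unconditionally in logistic regression with instrumental variables.

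*Some key words:* Computational complexity; Empirical likelihood; General estimating equations; Statistical curvature; Variable selection.

## 1. Introduction

Empirical likelihood (Owen, 2001) provides likelihood-type inference in models specified only through moments. Let $Z_1,\ldots,Z_n$ be independent copies of $Z$. Suppose that $\theta_0\in\mathbb R^p$ satisfies $E\{g(Z;\theta_0)\}=0$, where $g$ has $r\ge p$ components. The negative log empirical likelihood ratio is

$$\ell(\theta)=\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^{\rm T}g(Z_i;\theta)\},\tag{1}$$

where $\lambda$ ranges over the values for which all the logarithms are defined. In fixed dimension its minimizer is efficient (Qin & Lawless, 1994). Leng & Tang (2012) allowed $p$ and $r$ to grow and proposed minimizing

$$\ell_p(\theta)=\ell(\theta)+n\sum_{j=1}^pp_\tau(|\theta_j|).\tag{2}$$

They obtained the oracle property: the minimizer identifies the zero components and estimates the others as if the zeros were known. Chang et al. (2015, 2018, 2021) extended the approach to dependent data, to much larger dimensions and to further inference problems.

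These results describe a global or a suitable local minimizer, but do not guarantee that it can be found. Leng & Tang (2012) reported fast convergence from a good initial value, without saying which values are good. Chang et al. (2024) replaced optimization by sampling because of the nonconvexity. The polynomial time sampling theory of Belloni & Chernozhukov (2009) applies within a shrinking neighbourhood of the truth. For penalized likelihood there are computational guarantees (Fan et al., 2014; Loh & Wainwright, 2015), but they rest on convexity or restricted strong convexity of the loss, which (1) need not have.

Some sufficient conditions are known for nonlinear least squares. Chavent (1991) showed that bounds on the product of size and curvature exclude spurious local minima. Forneron & Zhong (2023) proved global convergence of the Gauss–Newton method for moment models under rank conditions. Such results leave open whether another algorithm, or another estimator, could succeed when the conditions fail. In the other direction, Zhang et al. (2014) proved a computational lower bound for sparse regression, but for ill-conditioned designs.

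We show that the boundary is given by a universal constant. Let $\kappa$ and $\rho$ be the curvature and distance bounds defined in §2. Under the regularity conditions stated there, our contributions are as follows.

1. If $\kappa\rho<\pi$, an explicit algorithm computes the global minimizer of (2) in polynomial time, with probability tending to one.

2. If $\kappa\rho$ may exceed $\pi$ by any fixed amount, uniformly consistent estimation, variable selection and specification testing are all NP-hard under randomized reductions. This holds with $r=p+1$ and an information matrix equal to the identity. Under the randomized exponential time hypothesis, exhaustive search over subsets is optimal in these models up to a constant in the exponent.

3. For algorithms that use the data only through approximate expectations, the lower bound needs no complexity hypothesis. It then holds in logistic regression with instrumental variables and Gaussian covariates.

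Thus, subject to the stated hypotheses, no polynomial time procedure has a larger guaranteed region of convergence than the damped Gauss–Newton method. Just-identified equations have $\kappa=0$, so the obstruction is specific to overidentified models, the case for which empirical likelihood estimation was designed. All proofs are in the Appendix.

## 2. Penalized empirical likelihood and curvature

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of matrices and multilinear maps. Dots denote derivatives in $\theta$. Let

$$m(\theta)=E\{g(Z;\theta)\},\qquad G=\dot m(\theta_0),\qquad \Sigma={\rm var}\{g(Z;\theta_0)\}.$$

Let $\mathcal A$ be the support of $\theta_0$, with $d=|\mathcal A|\ge1$. We take $p_\tau$ to be the penalty of Fan & Li (2001). It is nondecreasing, equals $\tau t$ for $t\le\tau$, and equals a constant multiple of $\tau^2$ for $t\ge3.7\tau$.

Put $a_n=(r\log n/n)^{1/2}$ and $B_n=r^{3/2}\log n$. In the following conditions the positive constants $b$, $K$ and $R$ do not depend on $n$.

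A.1 The parameter set is $\Theta=\{\theta:\|\theta\|\le R\}$, and $\|\theta_0\|\le R-2$. On $\Theta$, $\|m(\theta)-m(\theta')\|\ge b\|\theta-\theta'\|$. The eigenvalues of $\Sigma$ are at least $b$.

A.2 The function $g(z;\cdot)$ is twice continuously differentiable, with $E\sup_\Theta\|\ddot g(Z;\theta)\|\le Kr^{3/2}$. For all $\theta\in\Theta$ and unit vectors $x,v$,
$$E\exp\{|x^{\rm T}g(Z;\theta)|/K\}\le2,\qquad E\exp\{|x^{\rm T}\dot g(Z;\theta)v|/K\}\le2.$$
The second and third derivatives of $m$ are continuous, with norms at most $K$.

A.3 For some $\beta<1/5$, $r\le n^\beta$.

A.4 As $n\to\infty$, $\tau/a_n\to\infty$, $\min_{j\in\mathcal A}|\theta_{0j}|/\tau\to\infty$ and $d^{1/2}\tau B_n\to0$.

Condition A.1 is a strong global form of identification. It excludes ill conditioning and distant approximate roots, so neither can explain the negative results below. Condition A.3 is essentially the growth rate of Leng & Tang (2012). Under it, $\tau=a_n\log n$ meets the first and last requirements of A.4.

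We first record a version of their oracle theorem under these conditions. Let $G_{\mathcal A}$ consist of the columns of $G$ in $\mathcal A$, and let $V_{\mathcal A}=(G_{\mathcal A}^{\rm T}\Sigma^{-1}G_{\mathcal A})^{-1}$.

**Theorem 1.** *Under Conditions A.1–A.4, with probability tending to one, (2) has a unique global minimizer $\hat\theta$ on $\Theta$, and its support is $\mathcal A$. For any unit vectors $v_n\in\mathbb R^d$,*
$$n^{1/2}v_n^{\rm T}V_{\mathcal A}^{-1/2}(\hat\theta_{\mathcal A}-\theta_{0\mathcal A})\to N(0,1)$$
*in distribution.*

The set $m(\Theta)$ is a $p$-dimensional surface in $\mathbb R^r$. Let $\Pi(\theta)$ be the orthogonal projection onto the column space of $\dot m(\theta)$. The curvature of the surface is

$$\sup_{\theta\in\Theta,\ v\ne0}\frac{\|\{I-\Pi(\theta)\}\ddot m(\theta)[v,v]\|}{\|\dot m(\theta)v\|^2}.\tag{3}$$

This is the intrinsic curvature of Bates & Watts (1980), an analogue of the statistical curvature of Efron (1975). Let $D(\theta)$ be the infimum of the lengths of curves in $m(\Theta)$ joining $m(\theta)$ to $m(\theta_0)=0$. Our last condition describes the initial value $\theta^{(0)}$.

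A.5 For constants $\kappa\ge0$ and $\rho>0$, the curvature (3) is at most $\kappa$, $D(\theta^{(0)})\le\rho$, and $\|\theta_0\|+\rho/b+1\le R$.

The last inequality only keeps the iterations away from the boundary. The product of (3) and $D(\theta^{(0)})$ is unchanged by reparametrizing $\theta$ or multiplying $g$ by a nonzero scalar. It plays no part in Theorem 1.

## 3. Computation below the threshold

Let $\bar g(\theta)$ and $\bar G(\theta)$ be the sample means of $g$ and $\dot g$, and put

$$L(\lambda,\theta)=n^{-1}\sum_{i=1}^n\log\{1+\lambda^{\rm T}g(Z_i;\theta)\}.$$

For $\kappa\rho<\pi$ let $\omega=\sin(\kappa\rho)/(\kappa\rho)$, with $\omega=1$ if $\kappa=0$. The algorithm has three steps.

*Step 1.* Starting from $\theta^{(0)}$, repeat the update
$$\theta\leftarrow\theta-h\{\bar G(\theta)^{\rm T}\bar G(\theta)\}^{-1}\bar G(\theta)^{\rm T}\bar g(\theta)$$
$\lceil(h\omega)^{-1}\log n\rceil$ times, and call the result $\tilde\theta$.

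*Step 2.* Set $\hat{\mathcal A}=\{j:|\tilde\theta_j|>\tau\}$ and fix the other components at zero.

*Step 3.* Apply Newton's method to the equations $\partial L/\partial(\lambda,\theta_{\hat{\mathcal A}})=0$, starting from $(0,\tilde\theta_{\hat{\mathcal A}})$.

**Theorem 2.** *Assume Conditions A.1–A.4. There are constants $c,C>0$, depending only on $b$, $K$ and $R$, for which the following hold with probability tending to one.*

1. *If A.5 holds with $\kappa\rho<\pi$, and $h\in(0,c\omega]$ is fixed, then for every $k$ the $k$th iterate of Step 3 is within $2^{-k}$ of the global minimizer $\hat\theta$.*

2. *Without A.5, if a bound $s\ge d$ is known, an initial value to which part 1 applies can be found with at most $(Cp)^s$ evaluations of $\bar g$.*

Each iteration uses polynomially many arithmetic operations and evaluations of $g$ and its derivatives. Any accuracy polynomial in $1/n$ is therefore reached in polynomial time.

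The constant $\pi$ has a geometric source, also found in Chavent (1991). A curve of curvature at most $\kappa$ must have length at least $\pi/\kappa$, that of a semicircle, before its chord can be orthogonal to its initial tangent. Until then, the Gauss–Newton direction decreases $D$. We next show that this limitation of one method applies to every method.

## 4. Intractability above the threshold

We use two standard hypotheses. The first, NP $\not\subseteq$ BPP, says that no randomized polynomial time algorithm decides Boolean satisfiability. The second is the randomized exponential time hypothesis. It says that, for some $\delta>0$, no randomized algorithm decides satisfiability of 3-CNF formulas in $N$ variables in time $O(2^{\delta N})$.

Let $q$ run through the powers of two. Let $d=d_q\le q$ be positive integers, computable in time polynomial in $q$, with $d_q\to\infty$ and $d_{2q}\le2d_q$. For a fixed integer $\alpha\ge6$, put

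$$p=dq,\qquad r=p+1,\qquad n=r^\alpha,\qquad \tau=a_n\log n,\qquad\theta^{(0)}=0.\tag{4}$$

**Theorem 3.** *In the setting (4), for every $\varepsilon>0$ there are an estimating function $g$ and two families of distributions $\mathcal P_1$ and $\mathcal P_0$ with the following properties.*

1. *The function $g$ and its first two derivatives can be evaluated on $\Theta$ in polynomial time.*

2. *Under each member of $\mathcal P_1$, Conditions A.1–A.5 hold, with $b$, $K$ and $R$ depending only on $\varepsilon$, and*
$$\kappa=1,\qquad\rho=\|\theta_0\|\le\pi+\varepsilon,\qquad|\mathcal A|=d.$$
*Moreover ${\rm var}\{g(Z;\theta)\}=I_r$ and $\dot m(\theta)^{\rm T}\dot m(\theta)=I_p$ for all $\theta$. Under each member of $\mathcal P_0$, $\|m(\theta)\|\ge2$ for all $\theta$.*

3. *Consider three tasks, each to be performed from $n$ observations with probability at least $2/3$, for all large $q$ and every distribution concerned:*
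   - *(a) under $\mathcal P_1$, return a point within distance $\pi$ of $\theta_0$;*
   - *(b) under $\mathcal P_1$, return $\mathcal A$;*
   - *(c) decide whether the distribution is in $\mathcal P_1$ or $\mathcal P_0$.*

   *If $d=q$ and* NP $\not\subseteq$ BPP, *no randomized algorithm performs any of them in time polynomial in $n$. Under the randomized exponential time hypothesis, for any sequence $d_q$ as above, none can be performed in time $O(p^{cd})$, where $c>0$ depends only on $\varepsilon$.*

By Theorem 1, penalized empirical likelihood has the oracle property throughout $\mathcal P_1$. Yet no polynomial time estimator can be guaranteed even to reduce the error of the initial value from $\pi+\varepsilon$ to $\pi$. This covers other criteria, convex relaxations, sampling schemes and screening rules. The last assertion matches part 2 of Theorem 2 up to the constant in the exponent, even when $d$ diverges very slowly.

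The construction bends a flat surface through a half turn along one hidden direction, while leaving it flat near the orthogonal hyperplane. To make such a function computable without revealing the direction, we use list decoding and unique satisfiability. This device is due to Dobzinski & Vondrák (2012), who applied it to submodular optimization.

The estimating function in Theorem 3 is built for the purpose. The same threshold arises for the familiar function

$$g(Z;\theta)=W\{\mu(X^{\rm T}\theta)-Y\},\qquad\mu(t)=(1+e^{-t})^{-1},\tag{5}$$

where $Y$ is binary and $W$ is a vector of instruments. Here we consider statistical query algorithms (Kearns, 1998). Such an algorithm adaptively chooses functions $f$. For each it receives a number within $\eta[E\{f(Z)^2\}]^{1/2}$ of $E\{f(Z)\}$, where $\eta$ is the tolerance. It may do unlimited computation between queries.

**Theorem 4.** *In the setting (4) with $d=q$, for every $\varepsilon>0$ there is a finite family $\mathcal Q$ of distributions with the following properties.*

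1. *Under each member, $X\sim N(0,\sigma^2I_p)$, $E(WW^{\rm T})$ is a multiple of $I_r$, and (5) satisfies A.1–A.5 with $\kappa\rho\le\pi+\varepsilon$. The constants, including $\sigma$, depend only on $\varepsilon$ and $\alpha$.*

2. *Let the distribution be drawn uniformly from $\mathcal Q$. There is a rule for answering queries with tolerance $p^{-\alpha}$ under which any algorithm making at most $\exp(p^{1/5})$ queries returns a point within distance $\pi$ of $\theta_0$ with probability tending to zero.*

The tolerance is of order $1/n$, much finer than sampling error. By contrast, when $\kappa\rho<\pi$, Lemma 2 below shows that Step 1 gives a consistent estimate from polynomially many queries of this tolerance, however they are answered. The proof of Theorem 4 combines our surface with the moment matching and correlation arguments of Diakonikolas et al. (2017) and Feldman et al. (2017).

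## 5. Examples and discussion

*Example 1.* If $g$ is linear in $\theta$, the curvature is zero. This covers the linear longitudinal, instrumental variable and two-sample equations of Leng & Tang (2012). Although (2) is nonconvex, under A.1–A.4 its global minimizer is computed from any initial value allowed by the boundary requirement in A.5.

*Example 2.* If $r=p$, then $\Pi(\theta)=I$ and the curvature is zero, however nonlinear $g$ may be. More generally, Step 1 may be run on $p$ fixed linear combinations of the equations, provided that they satisfy A.1 and A.2. A known, strongly identifying subsystem of $p$ equations therefore removes the difficulty.

*Example 3.* The mean and variance equations of Leng & Tang (2012) have components $X_j-\theta_j$ and $X_j^2-2\theta_j^2-0.1$. The surface is a product of parabolas and has curvature $4$ in every dimension, so $\rho<\pi/4$ suffices. Alternatively, the first $p$ equations can be used as in Example 2.

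The threshold concerns guarantees over classes of models. As Example 3 shows, a particular model beyond it may still be easy. We have not treated the case $\kappa\rho=\pi$, and Theorem 2 does not cover $p>n$.

## Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $p$ or $r$, and $P_n$ denotes a sample mean. Conditions A.1 and A.2 imply that the singular values of $\dot m(\theta)$ lie in $[b,K]$ and that $\|\Sigma\|\le C$.

**Lemma 1.** *Assume A.1–A.3. With probability tending to one, $P_n\sup_\Theta\|\ddot g\|\le B_n$ and*
$$\max_i|f(Z_i)|\le Cr\log n,\qquad|P_nf-Ef|\le Ca_n,\qquad|P_nf^2-Ef^2|\le Ca_n,$$
*simultaneously for all $f=x^{\rm T}g(\cdot;\theta)$ and $f=x^{\rm T}\dot g(\cdot;\theta)v$ with $\theta\in\Theta$ and $\|x\|=\|v\|=1$.*

*Proof.* Markov's inequality gives the first claim. It also shows that, with probability tending to one, $\sup_\Theta\|\ddot g(Z_i;\theta)\|$, $\|g(Z_i;\theta_0)\|$ and $\|\dot g(Z_i;\theta_0)\|$ are at most $n^2$ for all $i$. Each $f(Z_i)$ is then $Cn^2$-Lipschitz in $(\theta,x,v)$.

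Take an $n^{-6}$-net of these parameters with at most $\exp(Cr\log n)$ points. On the net, the first two displayed bounds follow from A.2, Bernstein's inequality and the union bound. For the third, apply Bernstein's inequality to $\min\{f^2,(Cr\log n)^2\}$. This has bounded variance and mean $Ef^2+O(n^{-1})$, so the deviation is at most $C\{a_n+(r\log n)^3/n\}$. By A.3 this is $O(a_n)$.

If $f'$ is the net point nearest to $f$, then $|f(Z_i)-f'(Z_i)|\le Cn^{-4}$ and $E|f-f'|\le Cn^{-4}$. The Cauchy–Schwarz inequality and A.2 give $|Ef^2-Ef'^2|\le C(E|f-f'|)^{1/2}$. The bounds thus extend to all $f$. ∎

*Proof of Theorem 1.* We work on the event of Lemma 1. With $w=(1+\lambda^{\rm T}g)^{-1}$,
$$L_{\lambda\lambda}=-P_n(w^2gg^{\rm T}),\qquad L_{\lambda\theta}=P_n(w\dot g-w^2g\lambda^{\rm T}\dot g),\qquad L_{\theta\theta}=P_n(w\lambda^{\rm T}\ddot g-w^2\dot g^{\rm T}\lambda\lambda^{\rm T}\dot g).$$
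Let $\delta\ge a_n$ satisfy $\delta B_n\to0$, and suppose that $\|\lambda\|\le\delta$ and $\|\theta-\theta_0\|\le\delta$. Then $w=1+O(\delta B_n)$ at every observation. Since $P_nf^2\le C$ for all $f$ in Lemma 1, $P_n(gg^{\rm T})$ differs from its value at $\theta_0$, and hence from $\Sigma$, by $O(\delta)$. Also $\bar G(\theta)=G+O(\delta)$. The Cauchy–Schwarz inequality and the bound on $\ddot g$ now give

$$\|\nabla^2L(\lambda,\theta)-H\|\le C\delta B_n,\qquad H=\begin{pmatrix}-\Sigma&G\\G^{\rm T}&0\end{pmatrix}.\tag{A1}$$

By A.4 we can choose $\delta$ so that, in addition, $d^{1/2}\tau/\delta\to0$. Let $\mathcal B=\{\theta:\|\theta-\theta_0\|\le\delta\}$. On $\mathcal B$ we have $\|\bar g(\theta)\|\le C\delta$. Concavity in $\lambda$ and (A1), applied with a large multiple of $\delta$, show that (1) has a unique maximizer $\lambda_\theta$, with
$$\|\lambda_\theta\|\le C\|\bar g(\theta)\|,\qquad\ell(\theta)/n\le C\|\bar g(\theta)\|^2.$$
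By the implicit function theorem, uniformly on $\mathcal B$,
$$\nabla^2\ell/n=L_{\theta\theta}-L_{\theta\lambda}L_{\lambda\lambda}^{-1}L_{\lambda\theta}=G^{\rm T}\Sigma^{-1}G+o(1).$$
This matrix has eigenvalues in $[c,C]$. Since $L_\theta(0,\theta_0)=0$, we also have $\|\nabla\ell(\theta_0)\|/n\le Ca_n$.

Outside $\mathcal B$, A.1 gives $\|\bar g(\theta)\|\ge b\delta/2$. Take $\lambda=c'\delta\bar g/\|\bar g\|$ with $c'$ small, and use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. This gives $\ell(\theta)/n\ge c\delta^2$. On the other hand, $\ell_p(\theta_0)/n\le C(a_n^2+d\tau^2)=o(\delta^2)$. It therefore suffices to minimize over $\mathcal B$.

Let $\theta^*$ minimize $\ell$ over the points of $\mathcal B$ that vanish outside $\mathcal A$. Strong convexity gives $\|\theta^*-\theta_0\|\le Ca_n$. Hence $\nabla\ell(\theta^*)/n$ has norm at most $Ca_n$ and vanishes on $\mathcal A$. For $\theta^*+v\in\mathcal B$,
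$$\frac{\ell_p(\theta^*+v)-\ell_p(\theta^*)}n\ge\sum_{j\notin\mathcal A}\{cv_j^2-Ca_n|v_j|+p_\tau(|v_j|)\}+\sum_{j\in\mathcal A}\{cv_j^2+p_\tau(|\theta_j^*+v_j|)-p_\tau(|\theta_j^*|)\}.$$
For large $n$, every term with $v_j\neq0$ is positive. In the first sum, $Ca_n|v_j|$ is dominated by the penalty if $|v_j|\le\tau$, and by $cv_j^2$ otherwise. In the second sum, the penalty difference is $O(\tau^2)$ and vanishes unless $|v_j|\ge|\theta_j^*|-3.7\tau$. In that case $cv_j^2$ dominates it, by A.4. Thus $\hat\theta=\theta^*$ is the unique global minimizer, and its support is $\mathcal A$.

Let $H_{\mathcal A}$ be $H$ with $G_{\mathcal A}$ in place of $G$; its inverse is bounded. The point $\hat z=(\lambda_{\hat\theta},\hat\theta_{\mathcal A})$ is stationary for the restricted $L$. It lies within $Ca_n$ of $(0,\theta_{0\mathcal A})$, where the gradient is $(\bar g(\theta_0),0)$. Expanding the gradient by (A1) gives
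$$\hat\theta_{\mathcal A}-\theta_{0\mathcal A}=-V_{\mathcal A}G_{\mathcal A}^{\rm T}\Sigma^{-1}\bar g(\theta_0)+O(a_n^2B_n).$$
By A.3, $n^{1/2}a_n^2B_n\to0$. Lyapunov's theorem and A.2 complete the proof. ∎

**Lemma 2.** *Assume A.1, A.2 and A.5 with $\kappa\rho<\pi$. Let*
$$\theta^{(k+1)}=\theta^{(k)}-h(G_k^{\rm T}G_k)^{-1}G_k^{\rm T}m_k,$$
*where $m_k$ and $G_k$ are within $\eta$ of $m(\theta^{(k)})$ and $\dot m(\theta^{(k)})$. There are $c,C$, depending only on $b$, $K$ and $R$, such that if $0<h\le c\omega$ and $\eta\le c\omega\min(\rho,1)$, then*
$$D(\theta^{(k)})^2\le(1-h\omega)^k\rho^2+C\eta^2/\omega^2.$$

*Proof.* Fix $\theta$ with $D=D(\theta)\le\rho$, and note that $b\|\theta-\theta_0\|\le\|m(\theta)\|\le D$. By A.1 and A.5, nearly shortest curves from $\theta$ to $\theta_0$ stay in a compact subset of the interior of $\Theta$. A shortest curve $x(t)$, $0\le t\le1$, therefore exists and is a geodesic. It stays within $\rho/b$ of $\theta_0$.

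Parametrize it so that $y(t)=m\{x(t)\}$ has constant speed $D$. Then $y''$ is normal to the surface, so $y''=(I-\Pi)\ddot m[x',x']$ and $\|y''\|\le\kappa D^2$. The angle between $y'(t)$ and $y'(0)$ is thus at most $\kappa Dt<\pi$. Since $y(0)=m(\theta)$ and $y(1)=0$,

$$-y'(0)^{\rm T}m(\theta)=\int_0^1y'(0)^{\rm T}y'(t)\,dt\ge D^2\int_0^1\cos(\kappa Dt)\,dt\ge\omega D^2.\tag{A2}$$

For $\|v\|\le1$, the curve $x(t)+(1-t)v$ lies in $\Theta$ and joins $\theta+v$ to $\theta_0$. Put $e(t)=(1-t)\dot m\{x(t)\}v$. By A.2, the image of this curve has velocity $y'+e'+O(\|v\|^2)$, and $\|e'\|\le C\|v\|$. Its squared length is at most the integral of its squared speed. Integrating by parts and using $y''^{\rm T}e=0$, we obtain

$$D(\theta+v)^2\le D^2+2\int_0^1y'^{\rm T}e'\,dt+C\|v\|^2=D^2-2y'(0)^{\rm T}\dot m(\theta)v+C\|v\|^2.\tag{A3}$$

The step $v$ taken from $\theta$ satisfies $\|v\|\le Ch(D+\eta)\le1$ and $\dot m(\theta)v=-h\Pi(\theta)m(\theta)+O(h\eta)$. As $\Pi(\theta)y'(0)=y'(0)$, (A2) and (A3) give
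$$D(\theta+v)^2\le(1-2h\omega+Ch^2)D^2+Ch\eta D+Ch^2\eta^2\le(1-h\omega)D^2+Ch\eta^2/\omega.$$
For small $c$, the right side is at most $\rho^2$. The result follows by induction. ∎

*Proof of Theorem 2.* On the event of Lemma 1, Lemma 2 applies with $\eta=Ca_n$ and gives $\|\tilde\theta-\theta_0\|=O(a_n)$. By A.4, $\hat{\mathcal A}=\mathcal A$, so Step 3 starts within $O(a_n)$ of $\hat z$.

A Newton step from $z$ multiplies $z-\hat z$ by $H(z)^{-1}\{H(z)-\bar H\}$. Here $H(z)$ is the restricted Hessian and $\bar H$ is its average over the segment from $z$ to $\hat z$. By (A1), this matrix has norm $O(a_nB_n)\le1/2$ throughout the ball around $\hat z$ that reaches the starting point. This proves part 1.

For part 2, the curvature is always at most $K/b^2$. Hence A.5 holds with $\kappa\rho\le1$ whenever $D(\theta^{(0)})\le\rho=\min(b,b^2/K)$. The $s$-sparse points of $\Theta$ have a net of any fixed mesh $c'$ with at most $(Cp)^s$ elements. The element minimizing $\|\bar g\|$ has $\|m\|\le Kc'+o(1)$. Since $D(\theta)\le(K/b)\|m(\theta)\|$, a small $c'$ suffices. ∎

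We now construct the surface used in Theorems 3 and 4. It suffices to prove them for small rational $\varepsilon$, with $\pi+5\varepsilon$ in place of $\pi+\varepsilon$. Let $\phi$ be the convolution of $\min\{(|t|-2\varepsilon)_+,\pi\}$ with the symmetric triangular density on $[-\varepsilon,\varepsilon]$. Define
$$\gamma(t)=\{\gamma_1(t),\gamma_2(t)\}=\int_0^t\{\cos\phi(x),\sin\phi(x)\}\,dx,\qquad t_0=\pi+4\varepsilon,\qquad c_0=\gamma_2(t_0).$$
For a unit vector $u\in\mathbb R^p$, write $t=u^{\rm T}\theta$ and set
$$\Delta_u(\theta)=\big(\{\gamma_1(t)-t\}u,\ \gamma_2(t)\big),\qquad m_u(\theta)=(\theta,-c_0)+\Delta_u(\theta)\in\mathbb R^{p+1}.$$

**Lemma 3.** *The following hold, with constants depending only on $\varepsilon$.*

1. *$\Delta_u(\theta)=0$ if $|u^{\rm T}\theta|\le\varepsilon$. Also $m_u(t_0u)=0$ and $c_0\ge2$.*
2. *$\dot m_u^{\rm T}\dot m_u=I_p$, $\|\ddot m_u\|\le1$, and the third derivative of $m_u$ is continuous and bounded.*
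3. *For some $b_0\in(0,1/8]$, $\|m_u(\theta)-m_u(\theta')\|\ge2b_0\|\theta-\theta'\|$ on $\mathbb R^p$.*

*Proof.* The function $\phi$ is even, twice continuously differentiable and piecewise cubic, with $0\le\phi\le\pi$ and $|\phi'|\le1$. It is zero for $|t|\le\varepsilon$ and equals $\pi$ for $|t|\ge\pi+3\varepsilon$. Thus $\gamma$ is odd and $\gamma(t)=(t,0)$ for $|t|\le\varepsilon$. On $[0,t_0]$ we have $\phi(t_0-t)=\pi-\phi(t)$, so $\gamma_1(t_0)=0$. Also $c_0\ge\int_0^{t_0}\phi'\sin\phi=2$. This proves part 1.

Up to a translation and an orthogonal change of coordinates, $m_u$ is the product of the identity on $u^\perp$ and the unit speed curve $\gamma$. This gives part 2 and reduces part 3 to the same statement for $\gamma$.

If $\gamma(t)=\gamma(t')$ with $t<t'$, then $\sin\phi=0$ on $[t,t']$. So $\phi$ is constant there and $|\gamma_1(t')-\gamma_1(t)|=t'-t$, a contradiction. The ratio $\|\gamma(t)-\gamma(t')\|/|t-t'|$ is therefore positive, and it extends continuously to the diagonal with value one. It tends to one as $|t-t'|\to\infty$, because $\gamma(t)+(t,0)$ is bounded. It equals one when both points lie on the same straight tail. By compactness its infimum is positive. ∎

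Fix an integer $R\ge6(t_0+1)/b_0$. The hidden directions come from the code of Kautz & Singleton (1964). Choose distinct $x_1,\ldots,x_d$ in the field $\mathbb F_q$, and index the coordinates of $\mathbb R^p$ by the pairs $(x_i,y)$ with $y\in\mathbb F_q$. For a polynomial $f$ over $\mathbb F_q$, let $u_f$ equal $d^{-1/2}$ at the coordinates $(x_i,f(x_i))$ and zero elsewhere.

We use the following result of Guruswami & Sudan (1999). Given $M$ distinct points of $\mathbb F_q^2$, whose first coordinates need not be distinct, and an integer $t>(jM)^{1/2}$, all polynomials of degree at most $j$ passing through at least $t$ of the points can be listed in time polynomial in $M$ and $q$.

**Lemma 4.** *Let $\zeta=\varepsilon^2/(4R^2)$ and $k=\lceil\zeta^3d\rceil$. Given $\theta$ with $\|\theta\|\le R$, one can compute in polynomial time a list containing every $f$ of degree less than $k$ with $|u_f^{\rm T}\theta|\ge\varepsilon$.*

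*Proof.* The set $T=\{j:|\theta_j|\ge\varepsilon/(2d^{1/2})\}$ has at most $d/\zeta$ elements. Coordinates outside $T$ contribute at most $\varepsilon/2$ to $|u_f^{\rm T}\theta|$. If the graph of $f$ meets $T$ in $t$ points, the Cauchy–Schwarz inequality gives $\varepsilon/2\le R(t/d)^{1/2}$, so $t\ge\zeta d$. Since $(\zeta d)^2>(k-1)d/\zeta$, the quoted algorithm applies. ∎

*Proof of Theorem 3.* Identify the polynomials of degree less than $k$ with binary strings of length $N_q=k\log_2q$. An observation is $Z=(\Phi,\xi)$, where $\Phi$ encodes a 3-CNF formula in $N_q$ variables and $\xi\in\{-1,1\}^r$. Define
$$g(Z;\theta)=\xi+(\theta,-c_0)+\sum_{f:\ f\text{ satisfies }\Phi}\Delta_{u_f}(\theta).$$
By Lemmas 3 and 4, only the listed $f$ contribute to this sum or its derivatives, and each can be checked against $\Phi$. The curve $\gamma$ is computed from power series. This proves part 1.

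Let $P_\Phi$ be the distribution with $\Phi$ fixed and $\xi$ uniform. Let $\mathcal P_j$ consist of the $P_\Phi$ for which $\Phi$ has exactly $j$ satisfying assignments. Under $\mathcal P_0$, $m(\theta)=(\theta,-c_0)$. Under $\mathcal P_1$, $m=m_{u_f}$ and $\theta_0=t_0u_f$, where $f$ is the satisfying assignment.

Lemma 3 and the sub-Gaussianity of $\xi$ give A.1 and A.2 with $b=b_0$. As $m_{u_f}$ preserves the lengths of curves, A.5 holds with $\kappa=1$ and $\rho=t_0$. The nonzero components of $\theta_0$ equal $t_0d^{-1/2}$, so (4) gives A.3 and A.4. This proves part 2.

For part 3, consider the problem of deciding whether a 3-CNF formula in $N$ variables is satisfiable, given that it has at most one satisfying assignment. A randomized polynomial time algorithm for it implies NP $\subseteq$ BPP (Valiant & Vazirani, 1986). Under the randomized exponential time hypothesis, it has no randomized $O(2^{\delta_0N})$ algorithm for some $\delta_0>0$ (Calabro et al., 2008).

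Given such a formula, take the least $q$ with $N_q\ge N$. For large $N$, the condition $d_{2q}\le2d_q$ gives $N_q\le4N$. Add clauses fixing the unused variables, and call the result $\Phi$. A sample from $P_\Phi$ can be generated in time polynomial in $p$.

An algorithm for task (c) then decides satisfiability directly. For task (b), the support of $\theta_0$ determines $f$ by interpolation. For task (a), a point $\check\theta$ within $\pi$ of $t_0u_f$ has $\|\check\theta\|\le R$ and $u_f^{\rm T}\check\theta\ge4\varepsilon$, so Lemma 4 lists $f$. In the last two cases we stop the algorithm at its time bound and declare $\Phi$ satisfiable only if a recovered assignment satisfies it.

If $d=q$, then $q=O(N)$ and the reduction is polynomial. In general,
$$p^{cd}\le q^{2cd}\le2^{8cN/\zeta^3},$$
and the cost of the reduction is $O(p^{cd})$ because $d\to\infty$. Taking $c<\delta_0\zeta^3/8$ completes the proof. ∎

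The next lemma realizes the same surface, approximately, within model (5).

**Lemma 5.** *Fix an even integer $\nu\ge4$ and a sufficiently small $\eta\in(0,\varepsilon)$. For all $p$ there are distributions $P_0$ and $P_u$, indexed by unit vectors $u\in\mathbb R^p$, on a space carrying $(W,X,Y)$, with the following properties. No constant depends on $p$ or $u$.*

1. *Under $P_u$, $X\sim N(0,\sigma^2I_p)$, $E(WW^{\rm T})$ is a multiple of $I_r$, and (5) satisfies A.2. Its mean $m$ vanishes at $t_1u$, where $|t_1-t_0|\le\eta$, and there $\Sigma\succeq I/8$. On $\Theta$, $\|\dot m-\dot m_u\|\le\eta$ and $\|\ddot m-\ddot m_u\|\le\eta$.*

2. *The functions $\psi_u=dP_u/dP_0-1$ satisfy $|\psi_u|\le1/2$ and $|E_0(\psi_u\psi_{u'})|\le|u^{\rm T}u'|^\nu/4$.*

*Proof.* Let $\Gamma(t)=\int_0^t\{\gamma_1(x)-x\}\,dx$. With $t=u^{\rm T}\theta$,

$$m_u(\theta)+(0,c_0)=\big(\nabla\{\|\theta\|^2/2+\Gamma(t)\},\ \gamma_2(t)\big).\tag{A4}$$

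The function $\Gamma$ is even, $\gamma_2$ is odd, and both vanish near zero. Apply Weierstrass' theorem to $\Gamma(t)/t^\nu$ and $\gamma_2(t)/t^\nu$. This gives a polynomial $\sum_{j\in\mathcal J}c_jt^j$, with $\mathcal J$ finite and $\min\mathcal J\ge\nu$, whose even part $Q_1$ and odd part $Q_2$ are as close as we wish to $\Gamma$ and $\gamma_2$ in $C^3[-R,R]$.

Let $z$ be standard normal. For each $j\in\mathcal J$ choose $\chi_j$ with
$$|\chi_j|\le1/2,\qquad E\{\chi_j(z)z^i\}=0\quad(0\le i<j),\qquad e_j=E\{\chi_j(z)z^j\}\ne0.$$
A small multiple of the $j$th Legendre polynomial, restricted to $[-1,1]$ and divided by the normal density, has these properties.

Let $x\sim N(0,I_p)$ and $X=\sigma x$, and let $J$ be independent of $x$ and uniform on $\mathcal J$. Let $S\in\{-1,1\}$ have conditional mean $\chi_J(u^{\rm T}x)$ under $P_u$ and zero under $P_0$.

Put $\mu_0=\mu-1/2$ and $M(y)=\int_0^y\mu_0$. Let $F_j=M$ for even $j$ and $F_j=\mu_0$ for odd $j$. Then $b_j=F_j^{(j)}(0)/j!\ne0$, since every odd Taylor coefficient of $\tanh$ is nonzero. As $\sigma\to0$,

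$$\sigma^{-j}E\{\chi_j(u^{\rm T}x)F_j(X^{\rm T}\theta)\}\to e_jb_jt^j,\qquad\sigma^{-2}E\{M(X^{\rm T}\theta)\}\to\|\theta\|^2/8.\tag{A5}$$

The convergence includes the first three derivatives and is uniform in $p$, $u$ and $\theta\in\Theta$. To see this, expand $F_j$ to degree $j$. By the choice of $\chi_j$, the polynomial part gives exactly the stated limit. For $i\le3$, the $i$th derivative of the remainder at $y$ is $O(|y|^{j+1-i})$. Its contribution to a derivative along unit vectors $v_1,\ldots,v_i$ is at most
$$C\sigma E\Big(|x^{\rm T}\theta|^{j+1-i}\prod_{l=1}^i|x^{\rm T}v_l|\Big)\le C\sigma.$$
The second limit follows in the same way from $M(y)=y^2/8+O(|y|^3)$.

Let $w_j=|\mathcal J|c_j/(e_jb_j\sigma^j)$, and define
$$U=Sw_J1(J\text{ even}),\qquad T=Sw_J1(J\text{ odd}),\qquad W=\big((4\sigma^{-2}+U)X,\ T\big)+\xi,$$
where $\xi$ is an independent centred normal vector. Since $\nu\ge4$, the first summand of $W$ has a diagonal second moment matrix under $P_u$, with entries free of $p$ and $u$. Choose ${\rm var}(\xi)\succeq I$, diagonal and bounded, so that $E_u(WW^{\rm T})$ is a multiple of the identity.

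By (A5), the function
$$\Lambda(\theta)=E_u\{W\mu_0(X^{\rm T}\theta)\}=\big(\nabla E_u\{(4\sigma^{-2}+U)M(X^{\rm T}\theta)\},\ E_u\{T\mu_0(X^{\rm T}\theta)\}\big)$$
converges in $C^2(\Theta)$ to the right side of (A4) with $Q_1,Q_2$ in place of $\Gamma,\gamma_2$. Choose the polynomial, and then $\sigma$, so that $\Lambda$ and its first two derivatives are within $\eta$ of those of (A4).

The component of $x$ orthogonal to $u$ is independent of $(u^{\rm T}x,J,S)$. Hence $\Lambda(tu)=(\Lambda_1(t)u,\Lambda_2(t))$, where $\Lambda_1$ and $\Lambda_2$ do not depend on $p$ or $u$. As $\gamma_1(t_0\pm\eta)=\mp\eta$, the function $\Lambda_1$ has a zero $t_1$ within $\eta$ of $t_0$.

Given all the other variables, let $Y$ be Bernoulli with mean $1/2+\Lambda_2(t_1)T/E(T^2)$. This lies in $[1/4,3/4]$ for small $\sigma$, because
$$\max|T|/E(T^2)\le|\mathcal J|/\max|T|\to0.$$
Since $UT=0$ and $E_u(TX)=0$, we have $E_u\{W(Y-1/2)\}=(0,\Lambda_2(t_1))$. Therefore $m(\theta)=\Lambda(\theta)-(0,\Lambda_2(t_1))$, which vanishes at $t_1u$.

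Condition A.2 holds because $W$ and $X$ are sub-Gaussian and $\mu$ and its derivatives are bounded. The independence of $\xi$ gives $\Sigma\succeq(3/16)I$. This proves part 1.

The conditional law of $(W,Y)$ given $(x,J,S)$ does not involve $u$, and we use the same law under $P_0$. Thus $\psi_u=S\chi_J(u^{\rm T}x)$. If $\chi_{ji}$ are the coefficients of $\chi_j$ in the orthonormal Hermite basis, then
$$E\{\chi_j(u^{\rm T}x)\chi_j(u'^{\rm T}x)\}=\sum_i\chi_{ji}^2(u^{\rm T}u')^i.$$
The coefficients vanish for $i<\nu$ and their squares sum to at most $1/4$. This proves part 2. ∎

*Proof of Theorem 4.* Here $p=q^2$. Let $\mathcal U$ consist of the $u_f$ with $f$ of degree at most $q^{1/2}$. For large $q$, $|\mathcal U|\ge\exp(p^{1/4})$, and distinct members have inner product in $[0,p^{-1/4}]$. Apply Lemma 5 with $\nu=8\alpha$ and $\eta\le b_0$, and let $\mathcal Q=\{P_u:u\in\mathcal U\}$.

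Lemmas 3 and 5 give A.1 with $b=b_0$, and A.2. Conditions A.3 and A.4 follow from (4). Condition A.5 holds with
$$\kappa=(1+\eta)/(1-\eta)^2,\qquad\rho=(1+\eta)(t_0+\eta).$$
For small $\eta$, $\kappa\rho\le\pi+5\varepsilon$. This proves part 1.

For part 2, answer a query $f$ by $E_0f$ whenever that answer is allowed, and by the true mean otherwise. Since $1/2\le dP_u/dP_0\le3/2$, a query has a finite second moment under all these distributions or under none. In the latter case answer zero.

Scale $f$ so that $E_0f^2=1$. The answer $E_0f$ is allowed under $P_u$ unless $|E_0(f\psi_u)|>2^{-1/2}p^{-\alpha}$. Suppose that this inequality holds for $N\ge1$ members of $\mathcal U$. Summing the corresponding $\psi_u$ with suitable signs, and using the Cauchy–Schwarz inequality and Lemma 5, gives
$$N^2p^{-2\alpha}/2\le E_0\Big(\sum\pm\psi_u\Big)^2\le(N+N^2p^{-2\alpha})/4.$$
Hence $N\le p^{2\alpha}$.

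Fix the random seed of an algorithm making at most $\exp(p^{1/5})$ queries. Let $\check\theta$ be its output when every answer is $E_0f$. It has this same output under $P_u$ for all but $p^{2\alpha}\exp(p^{1/5})$ members of $\mathcal U$.

Suppose that $\|\check\theta-t_1u\|\le\pi$ for $N'\ge1$ members. Then $\|\check\theta\|\le R$, and $u^{\rm T}\check\theta\ge3\varepsilon$ for each of them. Summing over these $u$ gives
$$9\varepsilon^2N'^2\le R^2(N'+N'^2p^{-1/4}),$$
so $N'\le C$ for large $p$. Averaging over $u$ and the seed, the probability of success is at most
$$\{p^{2\alpha}\exp(p^{1/5})+C\}\exp(-p^{1/4}),$$
which tends to zero. ∎
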